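\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{exmp}{Example}[section]

\title{\bf A necessary cycle condition for linear integral control of distribution networks with given flow constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider distribution networks whose flows are generated by proportional-integral (PI) controllers and saturated to given intervals, without anti-windup. For lossless networks, Wei and van der Schaft proved load balancing for every constant in/outflow that satisfies an interior point condition. Their proof uses the port-Hamiltonian symmetry of the model. We prove a converse, valid for every choice of the intervals and of the gains. Let $M$ be the matrix that maps the flows to the derivatives of the measured outputs, and assume that its principal minors of orders one and two are positive. If the products of the entries of $M$ in the two directions around some cycle differ, then the closed loop has a large periodic solution for an open set of strictly feasible steady flows. The proportional term may be replaced by any proper linear filter without imaginary poles whose static gain satisfies a nonvanishing condition. Two necessary and sufficient graphic conditions for PI control follow. A lossy network on a simple connected graph, with separable quadratic Hamiltonian, balances all in/outflows satisfying the interior point condition if and only if every cycle has gain one. An open network with fixed routing rejects all strictly feasible in/outflows if and only if the routing satisfies Kolmogorov's cycle criterion. We also show that, with three or more inputs, a fixed saturated PI controller fails to reject all strictly feasible constant disturbances globally for almost every $M$.
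\end{abstract}

\section{INTRODUCTION}

A distribution network stores a commodity at the vertices of a graph and moves it along the edges. The capacities of the edges are fixed by the hardware, while the in/outflows are unknown. One therefore wants a controller that, for the given capacities, handles every constant in/outflow that the network can carry with some margin. Wei and van der Schaft \cite{WS14} showed that a saturated PI controller on each edge does this: the storage levels reach consensus from all initial states exactly when an interior point condition holds. In their model, what leaves the tail of an edge arrives at its head, and the controller measures the output conjugate to its flow. The model is thus port-Hamiltonian. A leaking pipe, or a stream that is split in fixed proportions, can destroy this structure.

Several earlier results are related. The paper \cite{WS13} gives a condition on the graph for load balancing under a whole class of constraint intervals, and \cite{WS14} passes to given intervals. In \cite{Ren08}, bounded consensus protocols for double integrators are shown to converge on undirected graphs. In \cite{MZL13}, a saturated linear protocol is shown to converge on undirected and on detailed balanced graphs; see also \cite{ZZW22}. In these results symmetry enters as a sufficient condition. In \cite{AR24}, global convergence is obtained without symmetry, for stable agents and controllers with anti-windup. The classical negative result \cite{Fuller69,SY91} says that saturated linear state feedback cannot globally stabilize a chain of three or more integrators. It does not apply here. Each of our loops contains two integrators, and the double integrator, and even its complex analogue \cite{Chitour21}, can be stabilized in this way.

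The problem studied here is whether the port-Hamiltonian symmetry is needed for the conclusion of \cite{WS14}, or only for its proof. We show that it is needed. Assume that the principal minors of orders one and two of the input-output matrix $M$ are positive. Then a single cycle on which $M$ is not symmetrizable produces sustained oscillations (Theorem \ref{main}). The constraint intervals are arbitrary and given in advance, the asymmetry may be arbitrarily small, and $M$ may be singular and have off-diagonal entries of any sign. Retuning does not remove the obstruction. Neither does replacing the proportional gain by a linear filter, even a centralized one, subject to the mild conditions of Section 3. Only the in/outflow and the initial state are chosen in the proof. The in/outflows we find may act at every vertex, and they bring every mean flow close to one of its bounds. We do not claim that the oscillations are attracting.

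The paper is organized as follows. Section 2 collects notation and facts on cycles, and Section 3 introduces the models. The main theorem is proved in Section 4. In Section 5 we derive the graphic conditions for lossy networks and for networks with routing, and the statement on generic plants. Section 6 concludes.

\section{Preliminaries and notations}

Let $\mathcal G$ be a directed graph with $n$ vertices, $m$ edges and no self-loops. Column $e$ of its \emph{incidence matrix} $B$ has the entry $-1$ at the tail of $e$, the entry $1$ at the head, and zeros elsewhere. We call $\mathcal G$ \emph{simple} if any two vertices are joined by at most one edge, in either direction. Cycles and spanning trees of $\mathcal G$ are understood without regard to orientation. Given edge gains $\gamma_e>0$, the \emph{gain} of a cycle traversed in some direction is the product of the $\gamma_e$ over its forward edges, divided by the product over its backward edges. The graph is \emph{gain-balanced} if every cycle has gain one \cite{Zas89}.

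\begin{definition}\label{cyc}
(Cycle condition) A matrix $M\in\mathbb R^{m\times m}$ satisfies the cycle condition if, for all distinct indices $i_1,\dots,i_k$ with $k\ge3$,
\begin{equation}\label{kolm}
M_{i_2i_1}M_{i_3i_2}\cdots M_{i_1i_k}=M_{i_1i_2}M_{i_2i_3}\cdots M_{i_ki_1}.
\end{equation}
\end{definition}

This is Kolmogorov's criterion for reversibility \cite{Kelly79}. Part (ii) of the next lemma is classical \cite{PY62}.

\begin{lemma}\label{chord}
(i) Suppose $M$ violates the cycle condition. Then, after renumbering, there is $k\ge3$ such that
\[
P_+=M_{21}M_{32}\cdots M_{k,k-1}M_{1k},\qquad P_-=M_{12}M_{23}\cdots M_{k-1,k}M_{k1}
\]
satisfy $P_+\ne0$ and $P_+\neq P_-$, and $M_{ij}=0$ for all distinct $i,j\le k$ that are not neighbours modulo $k$.

(ii) Suppose $M$ satisfies the cycle condition and $M_{ij}M_{ji}\ge0$ for all $i,j$. Then, after renumbering, $M$ is block triangular, and for each diagonal block $M'$ there is a positive diagonal $\Pi$ such that $\Pi M'$ is symmetric.
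\end{lemma}

\begin{proof}
(i) Take a shortest violating cycle, directed so that $P_+\ne0$. Two non-neighbours $i,j$ divide it into two arcs, with forward products $P'_+,P''_+\neq0$ and backward products $P'_-,P''_-$. The two shorter cycles give $P'_+M_{ij}=P'_-M_{ji}$ and $P''_+M_{ji}=P''_-M_{ij}$. If one of $M_{ij},M_{ji}$ is nonzero, then both are, and multiplying the two equations gives $P_+=P_-$. Hence both vanish.

(ii) Take as blocks the strongly connected components of the pattern of $M$. In a block every nonzero off-diagonal entry lies on a directed cycle, so its transposed entry is nonzero and has the same sign. The rule $\pi_j/\pi_i=M_{ij}/M_{ji}$ is consistent by (\ref{kolm}) and defines $\Pi=\diag(\pi_i)$.
\end{proof}

Let $\mathbb T=\mathbb R/L\mathbb Z$. For a finite nonnegative measure or a nonnegative function $\mu$ on $\mathbb T$, with mean value $\bar\mu$, let $\Xi[\mu]$ be the periodic solution with mean zero of $\ddot\Xi=\mu-\bar\mu$. If $\mu$ is an atom of mass $L$ at $\theta$, then
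\begin{equation}\label{saw}
\dot\Xi(t)=L/2-(t-\theta),\qquad \theta<t<\theta+L,
\end{equation}
so $\theta$ is the unique minimizer of $\Xi$. By superposition, $|\dot\Xi[\mu]|\le L\bar\mu/2$ and $|\Xi[\mu]|\le L^2\bar\mu$ in general. Also, if $\mu$ converges weakly to a finite sum of atoms, then $\Xi[\mu]$ converges uniformly, and $\dot\Xi[\mu]$ converges uniformly on each closed interval that contains none of the atoms.

We use Schauder's theorem in the following form. A continuous map of a nonempty closed convex subset of a Banach space into a compact subset of that set has a fixed point.

\medskip\noindent
{\bf Notation}: Inequalities between vectors hold element-wise, and $\sat(v\,;a,b)_i=\min\{b_i,\max\{a_i,v_i\}\}$.

\section{Dynamic network models with losses, routing and input constraints}

We consider the plant
\begin{equation}\label{plant}
\dot x=Fu+d,\qquad y=G(x-x^*),\qquad x\in\mathbb R^n,\quad u,y\in\mathbb R^m,
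\end{equation}
with constant in/outflow $d$, and put $M=GF$. We call the pair $(u_i,y_i)$ \emph{channel} $i$. The flows lie in a given box $[u^-,u^+]$ with $u^-<u^+$. We call $d$ \emph{strictly feasible} if $d=-Fz$ for a \emph{steady flow} $z$ with $u^-<z<u^+$.

\begin{exmp}\label{exloss}
(Lossy network) Let $\mathcal G$ be simple and weakly connected. A flow $u_e$ leaving the tail of edge $e$ delivers $\gamma_eu_e$ to its head. Thus $F=B_\gamma$ is obtained from $B$ by replacing the entry $1$ of column $e$ by $\gamma_e>0$. Let $H(x)=\frac12x^TQx$ with $Q=\diag(Q_v)$ positive. Each edge measures the difference of the levels at its ends, $y=B^T\frac{\partial H}{\partial x}(x)$, so $M=B^TQB_\gamma$. For $\gamma\equiv1$ this is the model of \cite{WS14} with a quadratic Hamiltonian.
\end{exmp}

\begin{exmp}\label{exroute}
(Open network with routing) Vertex $i$ has one controlled outflow $u_i$, of which the fraction $R_{ij}$ goes to vertex $j$. The matrix $R\ge0$ has zero diagonal, row sums at most one and spectral radius less than one. Each vertex measures its own deviation from a set-point. Then $F=R^T-I$, $y=x^*-x$ and $M=I-R^T$.
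\end{exmp}

The controller is
\begin{equation}\label{ctrl}
\dot x_c=y,\qquad u=\sat\big(-K(s)y-K_Ix_c\,;u^-,u^+\big).
\end{equation}
Here $K_I=\diag(k_i^I)$ is positive, and $K(s)$ is a proper rational $m\times m$ transfer matrix, realized without eigenvalues on the imaginary axis. The \emph{PI controller} is the case $K(s)=K_P=\diag(k_i^P)$ with $k_i^P>0$. For a periodic input, the realization of $K(s)$ has a unique state trajectory of the same period. The corresponding output is the convolution of the input with a finite matrix-valued measure on $\mathbb R$ of total mass $K(0)$.

The main theorem uses two assumptions:
\begin{itemize}
\item[(A1)] $M_{ii}>0$ and $M_{ij}M_{ji}<M_{ii}M_{jj}$ for all $i\ne j$;
\item[(A2)] $(K(0)M)_{ii}\ne0$ for all $i$.
\end{itemize}
Both examples satisfy (A1), as we check in Section 5. Given (A1), assumption (A2) holds whenever $K(0)$ is diagonal and invertible, and so for every PI controller.

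Next we normalize the system. Let $S_1,S_2$ be diagonal with $S_1S_2$ positive, and replace $(y,x_c,u)$ by $(S_1y,S_1x_c,S_2^{-1}u)$. The result is a system of the same form with matrix $S_1MS_2$, and with other intervals and gains. Assumptions (A1), (A2) and the properties in Lemma \ref{chord}(i) are preserved. In particular we may \emph{reverse} a channel, which changes the sign of its row and of its column in $M$.

Finally we rescale the closed loop near the corner $u^-$ of the box. Let $c=u^+-u^-$ and $0<\delta\le\varepsilon^2\le1$, and write the steady flow as $z=u^-+\varepsilon g$ with $g>0$. Define
\[
\phi_i(r)=\sat\big(-k_i^I\delta^{-2}r\,;0,c_i/\varepsilon\big).
\]
Let $\nu=(\nu_{ij})$ be the measure that corresponds to $K_I^{-1}K(s)M$, and put $(\nu^\delta*f)(t)=\int\nu(dr)f(t-\delta r)$. Suppose that $L$-periodic functions $\mu,p,\psi$ satisfy, with $\Xi_i=\Xi[\mu_i]$,
\begin{equation}\label{scaled}
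\bar\mu=g,\qquad \dot p=M\dot\Xi,\qquad \psi=\nu^\delta*\dot\Xi,\qquad \mu_i=\phi_i(p_i+\delta\psi_i).
\end{equation}
Then substitution shows that
\begin{equation}\label{unscale}
u(t)=u^-+\varepsilon\mu(\delta t),\quad
x(t)=x^*+\frac\varepsilon\delta F\dot\Xi(\delta t),\quad
x_c(t)=-K_I^{-1}u^-+\frac{\varepsilon}{\delta^2}p(\delta t)
\end{equation}
is a periodic solution of (\ref{plant}), (\ref{ctrl}) for $d=-Fz$, with output $y(t)=(\varepsilon/\delta)\dot p(\delta t)$.

We will always have $L\le7$ and $\bar\mu_i\le3$, so that $|(\nu^\delta*\dot\Xi)_i|\le C_0$ for a constant $C_0$ depending only on $\nu$. Whenever $|\psi_i|\le C_0$, the last equation of (\ref{scaled}) implies
\begin{equation}\label{wall}
\mu_i=0\ \text{ if } p_i\ge C_1\varepsilon^2,\qquad \mu_i=c_i/\varepsilon\ \text{ if } p_i\le-C_1\varepsilon^2,
\end{equation}
where $C_1=C_0+\max_ic_i/k^I_i$.

\section{Oscillations of the closed-loop dynamics with given flow constraints}

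By (\ref{scaled}) we have $\ddot p=M(\mu-g)$. By (\ref{wall}), for small $\varepsilon$ this describes a particle that moves under a constant force and bounces off the walls $p_i=0$. We first construct, for two channels, a periodic motion that is not symmetric in time. The other channels get very small means $g_j$, so that each produces only a light pulse. The lack of time symmetry makes power circulate around the cycle of Lemma \ref{chord}, and $P_+\ne P_-$ turns this circulation into a net source or sink. The parameter $\delta$ is then chosen so that the term $K(s)y$ cancels it.

Let $\kappa<1$ and consider the \emph{impact system}
\begin{equation}\label{impact}
\ddot p_1=(\mu_1-g_1^0)-\kappa(\mu_2-g_2^0),\qquad
\ddot p_2=-(\mu_1-g_1^0)+(\mu_2-g_2^0),\qquad p_1,p_2\ge0 .
\end{equation}
Here $\mu_i$ consists of an atom of mass $2v$ at each time at which $p_i$ reaches zero with velocity $-v$. This atom reverses $\dot p_i$. An impact is \emph{simple} if $v>0$ and the other coordinate is positive. We put
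\[
\lambda=\frac{\kappa}{1-\kappa}>-1,\qquad g_1^0=2+2\lambda\sigma,\qquad g_2^0=2(1+\lambda)\sigma,\qquad q=p_1+p_2,
\]
with a small parameter $\sigma>0$. Between impacts, $\ddot p_1=-2$ and $\ddot q=-2\sigma$. Thus $p_1$ is the height of a ball bouncing on a floor, and $q$ is the height of a second ball above it. This is a variant, with unequal accelerations, of the falling balls of \cite{Woj90}. An impact of channel 1 leaves $\dot q$ unchanged. At an impact of channel 2, the quantity $\dot p_1+\lambda\dot q$ is unchanged, and the average of the incoming and outgoing velocities is the same for both balls. Consequently
\[
E=\tfrac12\dot p_1^2+2p_1+\lambda\big(\tfrac12\dot q^2+2\sigma q\big)
\]
is conserved. For a motion on $[0,L]$ with initial state $X\in\mathbb R^4$, define the \emph{mismatch}
\begin{equation}\label{mismatch}
\Delta=\big(p_2(L)-p_2(0),\ \dot p_1(L)-\dot p_1(0),\ \dot p_2(L)-\dot p_2(0)\big).
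\end{equation}
For the impact system we denote it by $\Delta^0(X)$.

\begin{lemma}\label{seed}
Let $\kappa<1$ and $\beta\ne0$. Put $L=7$ if $\beta>0$ and $L=6$ if $\beta<0$. For every sufficiently small $\sigma>0$, system (\ref{impact}) has an $L$-periodic motion with initial state $X^0$, with finitely many impacts per period, all simple and none at $t=0$, such that:

(i) On some affine hyperplane $\mathcal S$ through $X^0$, the derivative of $\Delta^0$ at $X^0$ is invertible.

(ii) On $\mathbb T$, the function $q$ has a unique maximizer $\theta$, and $q+p_1/\beta$ has a unique maximizer $\theta'$. They satisfy $0<|\theta'-\theta|<1/4$, and the sign of $\theta'-\theta$ can be prescribed. Channel 2 has no impact within distance $1$ of $\theta$.

(iii) If $\beta>0$, there is no impact at $\theta$, and $\dot p_1(\theta)$ is nonzero and has the sign of $\theta'-\theta$.
\end{lemma}

\begin{proof}
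Let $(n_1,n_2)$ be $(1,2)$ or $(2,1)$, and let $n_3=L-3$. We look for a motion in which the balls meet three times per period, at times $t_j$ and heights $h_j$. During the $j$th flight, of duration $\tau_j=t_{j+1}-t_j$, the lower ball is to hit the floor $n_j$ times. Indices are taken modulo 3, with $t_{j+3}=t_j+L$, so $\sum\tau_j=L$.

The velocities of the upper ball at the start and at the end of flight $j$ must be
\[
A_j=\frac{h_{j+1}-h_j}{\tau_j}+\sigma\tau_j,\qquad A_j'=\frac{h_{j+1}-h_j}{\tau_j}-\sigma\tau_j .
\]
By the impact law, those of the lower ball must be
\[
a_j=\tfrac12(A_j+A'_{j-1})-\tfrac\lambda2(A_j-A'_{j-1}),\qquad
a_j'=\tfrac12(A_{j+1}+A'_j)+\tfrac\lambda2(A_{j+1}-A'_j).
\]
The lower ball connects these data with $n_j$ bounces exactly when
\begin{equation}\label{flight}
a_j^2+4h_j=a_j'^2+4h_{j+1},\qquad
\tau_j=n_j\sqrt{a_j^2+4h_j}+\tfrac12(a_j-a_j').
\end{equation}
One of the three equations on the left is redundant, because
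\[
\sum_j(a_j^2-a_{j-1}'^2)=-\lambda\sum_j(A_j^2-A_j'^2)=-4\lambda\sigma\sum_j(h_{j+1}-h_j)=0 .
\]
So there are five equations in five unknowns. For $\sigma=0$ they are solved by $h_j=1/4$, $\tau_j=n_j$, and then all $A_j,A'_j,a_j,a'_j$ vanish. The Jacobian is invertible there. Indeed, the linearized equations on the left say that all $dh_j$ equal one number $dh$. Then $da_j=da'_j=0$, and the equations on the right give $d\tau_j=2n_j\,dh$. Since $\sum d\tau_j=0$, all variations vanish.

The implicit function theorem gives a solution for small $\sigma$, with invertible Jacobian. It has $a_j,a_j'=O(\sigma)$, so (\ref{flight}) gives $h_{j+1}-h_j=O(\sigma^2)$, and
\begin{equation}\label{expand}
A_j=\sigma n_j+O(\sigma^2),\qquad A'_j=-\sigma n_j+O(\sigma^2).
\end{equation}
We check that the balls do not meet during a flight. On flight $j$,
\begin{equation}\label{heights}
q=h_3+\sigma(t-t_j)(t_{j+1}-t)+O(\sigma^2),\qquad p_1\le h_3+O(\sigma^2).
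\end{equation}
Thus $q>p_1$ at distance at least $1/4$ from both ends. On $[t_j,t_j+1/4]$ the function $q-p_1$ is convex and starts from zero with slope $\frac12(1+\lambda)(A_j-A'_{j-1})>0$. The other end is treated in the same way. So we have a periodic motion with simple impacts. We put the time origin between two impacts.

(i) The time-$L$ map $\Phi$ is smooth near $X^0$, since the impacts are simple. Suppose $D\Delta^0(X^0)\xi=0$. Then only the $p_1$-component of $D\Phi(X^0)\xi-\xi$ can be nonzero. It vanishes too, because $E\circ\Phi=E$ and $\partial E/\partial p_1=g_1^0\ne0$ at fixed $p_2$. Hence the motion from $X^0+r\xi$ is $L$-periodic up to $O(r^2)$, and its flight times and meeting heights solve (\ref{flight}) up to $O(r^2)$. The Jacobian is invertible, so they are unchanged to first order in $r$. The same then holds for the state just after the first meeting, and only the time of that meeting can vary. Therefore $\xi$ is a multiple of the vector field at $X^0$. Any $\mathcal S$ transversal to the vector field will do.

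(ii), (iii) By (\ref{heights}), $q$ has a unique maximizer $\theta$, which lies in the third flight. Let $t_*$ be the midpoint of this flight. Using (\ref{flight}),
\[
\theta=t_*+\frac{h_1-h_3}{2\sigma\tau_3}=t_*+\frac{a_3^2-a_3'^2}{8\sigma\tau_3}=t_*+O(\sigma).
\]
In particular $\theta$ is at distance more than $1$ from both ends of the flight. The time $\theta^*=t_*+(a_3+a'_3)/4$ is an apex of the lower ball if $n_3=4$, and an impact on the floor if $n_3=3$. By (\ref{expand}), up to $O(\sigma^2)$,
\[
a_3+a_3'=\tfrac\sigma2(1+\lambda)(n_1-n_2),\qquad
a_3-a_3'=\tfrac\sigma2\big(2n_3-3-\lambda(2n_3+3)\big).
\]
It follows that
\begin{equation}\label{asym}
\theta^*-\theta=\frac{a_3+a_3'}4\Big(1-\frac{a_3-a_3'}{2\sigma\tau_3}\Big)
=\sigma\,\frac{(1+\lambda)^2(2n_3+3)}{32n_3}\,(n_1-n_2)+O(\sigma^2).
\end{equation}
This is nonzero, and its sign is that of $n_1-n_2$, which we are free to choose.

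For either sign of $\beta$, both $p_1/\beta$ and $q$ are within $O(\sigma^2)$ of their maxima at $\theta^*$. So any maximizer $\theta'$ of $q+p_1/\beta$ has $q(\theta')\ge q(\theta)-O(\sigma^2)$, which forces $\theta'=\theta+O(\sqrt\sigma)$. If $\beta<0$, then $p_1$ has a corner at $\theta^*$ with slopes close to $\mp1$, while $\dot q=O(\sigma)$. Hence $\theta'=\theta^*$. If $\beta>0$, then near $\theta$ we have $\dot p_1=-2(t-\theta^*)$ and $\dot q=-2\sigma(t-\theta)$. Hence $\theta'-\theta=(\theta^*-\theta)/(1+\sigma\beta)$ and $\dot p_1(\theta)=2(\theta^*-\theta)$. The claims now follow from (\ref{asym}).
\end{proof}

The next lemma compares the impact system with the saturated one. For continuous functions $e_i,\psi_i$ on $[0,L]$ with $|\psi_i|\le C_0$, consider
\begin{equation}\label{soft}
\begin{aligned}
\ddot p_1&=(\mu_1-g_1^0)-\kappa(\mu_2-g_2^0)+e_1,\\
\ddot p_2&=-(\mu_1-g_1^0)+(\mu_2-g_2^0)+e_2,
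\end{aligned}
\qquad \mu_i=\phi_i(p_i+\delta\psi_i).
\end{equation}

\begin{lemma}\label{hard}
Suppose the motion of (\ref{impact}) from $X$ has finitely many impacts in $[0,L]$, all simple and all in $(0,L)$. Consider a sequence of solutions of (\ref{soft}) with $\varepsilon\to0$, $\delta\le\varepsilon^2$, $\|e\|_{L^1}\to0$ and initial states tending to $X$. Then the states at $t=L$ converge to that of the impact motion. The functions $\mu_i$ eventually vanish near $0$ and $L$, and converge weakly to the impact measures. Moreover,
\begin{equation}\label{self}
\varepsilon\int_0^L\mu_1\,(\nu_{11}^\delta*\mu_1)\,dt-\nu_{11}(\mathbb R)\,c_1\int_0^L\mu_1\,dt\longrightarrow0,
\end{equation}
where $\mu_1$ is extended periodically.
\end{lemma}

\begin{proof}
Let $t_\varepsilon$ be the first time at which $\min(p_1,p_2)=C_1\varepsilon^2$. By (\ref{wall}), until then the solution is a free flight up to an error $o(1)$ in position and velocity. So $t_\varepsilon$ tends to the time of the first impact, say in channel $i$ with speed $v$. For $0\le r\le2v/c_i+1$ put
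\[
P(r)=\varepsilon^{-1}p_i(t_\varepsilon+\varepsilon r),\qquad \zeta(r)=\varepsilon\mu_i(t_\varepsilon+\varepsilon r)\in[0,c_i].
\]
On this window the velocities are bounded, so the other channel stays inactive. Hence $P(0)=o(1)$ and $P'(r)=-v+\int_0^r\zeta+o(1)$ uniformly. By the Arzel\`a--Ascoli theorem, every subsequence has a further subsequence along which $P$ converges in $C^1$.

By (\ref{wall}), a limit has $P''=c_i$ where $P<0$ and $P''=0$ where $P>0$. It starts from zero with slope $-v$. So it equals $-vr+c_ir^2/2$ until $r=2v/c_i$, and then continues linearly with slope $v$. Consequently $\zeta$ converges in $L^1$ to the rectangular pulse of height $c_i$ on $[0,2v/c_i]$, whose integral is $2v$. At the end of the window, $p_i>C_1\varepsilon^2$ and $\dot p_i=v+o(1)$, so a new free flight begins. Induction over the impacts proves all claims except (\ref{self}).

The convergence of the pulse shapes gives $\varepsilon\int\mu_1^2-c_1\int\mu_1\to0$. Since $\delta/\varepsilon\to0$, it also gives $\|\mu_1(\cdot-\delta r)-\mu_1\|_{L^1}\to0$ for each $r$. By dominated convergence, $\|\nu_{11}^\delta*\mu_1-\nu_{11}(\mathbb R)\mu_1\|_{L^1}\to0$. As $0\le\varepsilon\mu_1\le c_1$, we obtain (\ref{self}).
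\end{proof}

For the remaining channels we only need to know where their pulses lie.

\begin{lemma}\label{light}
Let $f,\psi_j$ be continuous on $\mathbb T$, where $f$ has Lipschitz constant at most $C_2$ and $|\psi_j|\le C_0$. Let $0<g_j\le1$ and $\varepsilon<c_j$. Among the functions $\phi_j(f+o+\delta\psi_j)$, $o\in\mathbb R$, exactly one has mean $g_j$. It depends continuously on $(f,\psi_j,\delta)$ in the supremum norm, and it vanishes wherever $f>\min f+C_3\varepsilon$. The constant $C_3$ does not depend on $g_j$, $\varepsilon$ or $\delta$.
\end{lemma}

\begin{proof}
The functions decrease pointwise and continuously from $c_j/\varepsilon$ to $0$ as $o$ increases. This gives existence, and uniqueness of the function. The admissible values of $o$ are locally bounded in the data, so uniqueness implies continuity.

The set where the function equals $c_j/\varepsilon$ has measure at most $\varepsilon L/c_j$. By (\ref{wall}), within distance $\varepsilon L/c_j$ of a minimizer of $f$ there is a point where $f+o>-C_1\varepsilon^2$. Thus $\min f+o>-C_1\varepsilon^2-C_2\varepsilon L/c_j$. The function vanishes where $f+o\ge C_1\varepsilon^2$, so we may take $C_3=2C_1+C_2L/c_j$.
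\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Consider the closed loop (\ref{plant}), (\ref{ctrl}) with any given $u^-<u^+$, and assume (A1) and (A2). Suppose that $M$ violates the cycle condition. Then for every $Y>0$ there is a nonempty open set of steady flows $z$, with $u^-<z<u^+$, such that for $d=-Fz$ the closed loop has a periodic solution with $\max_t\|y(t)\|\ge Y$.
\end{theorem}

\begin{proof}
{\it Step 1: The cycle and its weights.}
Number the channels as in Lemma \ref{chord}(i). There are two cases.

Case 1: $P_-=0$. Rotate the numbering of the cycle so that $M_{k1}=0$, and put $l=1$.

Case 2: $P_-\ne0$. Put $l=k-1$. If $k=3$, we may assume $M_{11}M_{32}\ne M_{31}M_{12}$. Indeed, by (A1) the nonzero row $(M_{31},M_{32})$ cannot be proportional to both $(M_{11},M_{12})$ and $(M_{21},M_{22})$, and we may interchange channels 1 and 2.

By the normalization of Section 3 we may assume $M_{ii}=1$, $M_{21}=-1$ and $M_{12}=-\kappa$, where $\kappa<1$ by (A1). This changes the size of $y$ by at most a fixed factor. In Case 1 put $\beta=1$. In Case 2 put
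\[
\beta=\lambda+(1+\lambda)\frac{M_{k2}}{M_{k1}}=\frac{M_{k2}-M_{k1}M_{12}}{(1-\kappa)M_{k1}} .
\]
Then $\beta\ne0$: for $k=3$ this was just arranged, and for $k\ge4$ we have $M_{k2}=0$ and $M_{12}\ne0$. Reversing channels $3,\dots,k$ in turn where needed, we arrange that $M_{32}<0$ and $M_{j,j-1}>0$ for $4\le j\le k$. The exception is channel $k$ in Case 2, for which we require $\beta M_{k1}<0$ instead. These reversals do not change $\beta$.

Choose real numbers $\pi_1=1,\pi_2,\dots,\pi_k$ with $\pi_iM_{ij}=\pi_jM_{ji}$ for all pairs of neighbours on the cycle except $\{k,l\}$. This is possible since $P_+\ne0$, and $M_{k1}\ne0$ in Case 2. Put
\[
\Gamma=\pi_lM_{lk}-\pi_kM_{kl},\qquad N=\nu_{11}(\mathbb R)=(K_I^{-1}K(0)M)_{11}.
\]
By (A2), $N\ne0$. In Case 1, $\Gamma=M_{1k}\ne0$. In Case 2 all $\pi_i$ are nonzero, and $\Gamma=0$ would give $P_+=P_-$. So $\Gamma\ne0$ in both cases.

\medskip
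{\it Step 2: The limiting signals.}
Take the motion of Lemma \ref{seed}, with impact measures $\mu_1^0,\mu_2^0$. For $3\le j<k$ let $\mu^0_j$ be an atom of mass $L$ at $\theta$. Put $\Xi_j^0=\Xi[\mu_j^0]$. By (\ref{impact}) and periodicity, $\bar\mu_i^0=g_i^0$ for $i=1,2$, and up to additive constants
\[
\Xi_1^0=p_1+\lambda q,\qquad \Xi_2^0=(1+\lambda)q .
\]
For $3\le j\le k$ define
\begin{equation}\label{model}
f_j=\begin{cases}
M_{j1}\Xi_1^0+M_{j2}\Xi_2^0&\text{if $j=3$, or if $j=k$ in Case 2,}\\
M_{j,j-1}\Xi_{j-1}^0&\text{otherwise.}
\end{cases}
\end{equation}
Each $f_j$ has a unique minimizer $\theta_j$. In Case 2, $f_k=\beta M_{k1}(q+p_1/\beta)$ up to a constant, so $\theta_k=\theta'$. Every other $f_j$ is, up to a constant, a negative multiple of $q$ or a positive multiple of the function $\Xi$ in (\ref{saw}), so $\theta_j=\theta$.

The measure $\mu_l^0$ has no atom at $\theta_k$. Moreover, $\dot\Xi_l^0(\theta_k)$ equals
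\[
\dot p_1(\theta)\ \ (l=1),\qquad -2\sigma(1+\lambda)(\theta'-\theta)\ \ (l=2),\qquad \tfrac L2\operatorname{sgn}(\theta'-\theta)-(\theta'-\theta)\ \ (l\ge3).
\]
Each of these is nonzero and changes sign with $\theta'-\theta$. We prescribe the sign in Lemma \ref{seed} so that
\begin{equation}\label{sign}
\Gamma\,\dot\Xi^0_l(\theta_k)/N>0 .
\end{equation}

\medskip
{\it Step 3: A fixed point problem.}
Let $\mathcal B\subset\mathcal S$ be a closed ball around $X^0$. Let $I_j$ be a closed interval centred at $\theta_j$ for $3\le j\le k$, and let $I_j=\mathbb T$ for $j>k$. For a small $\eta>0$, consider vectors $g$ with
\begin{equation}\label{hier}
|g_i-g_i^0|<\eta\ \ (i=1,2),\qquad \tfrac12\eta^{j-2}<g_j<\eta^{j-2}\ \ (3\le j<k),\qquad 0<g_j<\eta^{k-2}\ \ (j\ge k).
\end{equation}
The parameters are chosen in the following order, each sufficiently small given the earlier ones:
\begin{equation}\label{order}
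\sigma;\quad I_k,I_{k-1},\dots,I_3;\quad \mathcal B;\quad \eta;\quad \varepsilon;\quad g_k;\quad g_j\ (j>k);\quad \delta_0 .
\end{equation}
The estimates in Steps 3 and 4 are uniform over (\ref{hier}) and over $0<\delta\le\varepsilon^2$. The last three choices in (\ref{order}) are made in Step 5.

Let $\mathcal K$ be the set of tuples $(X,\delta,\psi_1,\psi_2,\mu_3,\dots,\mu_m)$ with the following properties: $X\in\mathcal B$; $\delta\in[\delta_0,\varepsilon^2]$; $\psi_i\in C(\mathbb T)$ and $|\psi_i|\le C_0$; and $\mu_j\in C(\mathbb T)$ has values in $[0,c_j/\varepsilon]$, mean $g_j$ and support in $I_j$. This set is closed and convex, and it is nonempty for small $\varepsilon$. Given such a tuple, solve
\begin{equation}\label{two}
\ddot p_i=\sum_{j=1}^mM_{ij}(\mu_j-g_j),\qquad \mu_i=\phi_i(p_i+\delta\psi_i),\qquad i=1,2,
\end{equation}
on $[0,L]$ from the state $X$. This is (\ref{soft}) with $\|e\|_{L^1}=O(\eta)$. Lemma \ref{hard} applies to every convergent sequence of initial states in $\mathcal B$, so its conclusions hold uniformly as $\eta,\varepsilon\to0$. In particular $\mu_1,\mu_2$ extend continuously to $\mathbb T$ and have means at most $3$.

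Let $\Xi_i=\Xi[\mu_i]$ for all $i$, let $\Delta$ be the mismatch (\ref{mismatch}), and put $\rho=(p_1(L)-p_1(0))/L$. Let $J$ be the invertible derivative in Lemma \ref{seed}(i). Define a new tuple by
\begin{equation}\label{map}
\begin{aligned}
X'&=X-J^{-1}\Delta, &\qquad \delta'&=\sat(\delta+\rho/N\,;\delta_0,\varepsilon^2),\\
\psi_i'&=(\nu^\delta*\dot\Xi)_i, &\qquad \mu_j'&=\phi_j\big((M\Xi)_j+o_j+\delta(\nu^\delta*\dot\Xi)_j\big),
\end{aligned}
\end{equation}
where the constant $o_j$ gives $\mu'_j$ the mean $g_j$, as in Lemma \ref{light}.

We check that the new tuple lies in $\mathcal K$. For small $\mathcal B$, the map $X\mapsto X-J^{-1}\Delta^0(X)$ sends $\mathcal B$ into the concentric ball of half the radius. The difference $\Delta-\Delta^0(X)$ is uniformly small for small $\eta$ and $\varepsilon$, so $X'\in\mathcal B$. The bound $|\psi'_i|\le C_0$ holds by the choice of $C_0$.

It remains to locate the support of $\mu'_j$ for $3\le j\le k$. Since $\theta_j$ is the unique minimizer of $f_j$, there is $b_j>0$ such that $f_j\ge\min f_j+3b_j$ outside $I_j$. If $f_j$ is given by the first line of (\ref{model}), then
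\[
(M\Xi)_j=M_{j1}\Xi_1+M_{j2}\Xi_2+O(\eta).
\]
This is within $b_j$ of $f_j$ once $\mathcal B,\eta,\varepsilon$ are small. If $f_j$ is given by the second line, then $M_{ji}=0$ for $i\le j-2$, and by (\ref{hier})
\[
(M\Xi)_j/g_{j-1}=M_{j,j-1}\,\Xi[\mu_{j-1}/g_{j-1}]+O(\eta).
\]
This is within $b_j$ of $f_j$ once $I_{j-1}$ and $\eta$ are small. In both cases $(M\Xi)_j$ exceeds its minimum by at least $\frac12\eta^kb_j$ outside $I_j$. Its Lipschitz constant is bounded uniformly. By Lemma \ref{light}, $\mu'_j$ is supported in $I_j$ once $\varepsilon$ is small.

The map (\ref{map}) is continuous. For fixed $\varepsilon$ and $\delta_0$ the functions $\psi_i',\mu_j'$ are uniformly bounded and uniformly Lipschitz, so the image is relatively compact. Schauder's theorem gives a fixed point.

At the fixed point $\Delta=0$. The leading $2\times2$ block of $M$ is invertible, so integration of (\ref{two}) gives $\bar\mu_1=g_1$ and $\bar\mu_2=g_2$. For $j\ge3$ put $p_j=(M\Xi)_j+o_j$ and $\psi_j=(\nu^\delta*\dot\Xi)_j$. Then all equations (\ref{scaled}) hold on $[0,L]$, except that
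\[
\dot p_1=(M\dot\Xi)_1+\rho .
\]
We have to show that $\rho=0$.

\medskip
{\it Step 4: The power balance.}
At the fixed point put
\[
w_{ij}=\int_0^L\mu_i\dot\Xi_j\,dt=\int_0^L\ddot\Xi_i\dot\Xi_j\,dt=-w_{ji},\qquad
D_i=\delta\int_0^L\mu_i\dot\psi_i\,dt .
\]
Note that $|w_{ij}|\le L^2g_ig_j/2$. The integral $\int_0^L\mu_i(\dot p_i+\delta\dot\psi_i)\,dt$ is the increment of a primitive of $\phi_i$ along $p_i+\delta\psi_i$. It vanishes for $i\ge2$ by periodicity. It vanishes for $i=1$ because $p_1+\delta\psi_1$ is positive at both ends and $\phi_1=0$ on $[0,\infty)$. Hence
\[
\sum_jM_{1j}w_{1j}+D_1+Lg_1\rho=0,\qquad \sum_jM_{ij}w_{ij}+D_i=0\quad(i\ge2).
\]
Multiply equation $i$ by $\pi_i$ and sum over $i\le k$. The cycle has no chords, and the terms of all neighbouring pairs except $\{k,l\}$ cancel. With $D=\sum_{i\le k}\pi_iD_i$ we get
\begin{equation}\label{balance}
Lg_1\rho=\Gamma w_{kl}-D+O\Big(\sum_{j>k}g_j\Big).
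\end{equation}

We first estimate $w_{kl}$. By (\ref{sign}), for small $I_k$ the function $\Gamma\dot\Xi_l^0/N$ is continuous and positive on $I_k$. It is approximated uniformly on $I_k$ by $\Gamma\dot\Xi_l/N$ if $l\le2$ and $\mathcal B,\eta,\varepsilon$ are small. It is approximated by $\Gamma\dot\Xi_l/(Ng_l)$ if $l\ge3$ and $I_l$ is small. Since $\mu_k\ge0$ has mass $Lg_k$ and support in $I_k$,
\begin{equation}\label{pump}
\alpha g_k\le\Gamma w_{kl}/N\le\alpha'g_k .
\end{equation}
The constants $0<\alpha\le\alpha'$ do not depend on $\varepsilon$, $\delta$ or $g_k,\dots,g_m$.

Next we estimate $D$. We have $D_i=\delta\sum_j\int\mu_i\,\big(\nu_{ij}^\delta*(\mu_j-g_j)\big)\,dt$. Bound one factor in $L^1$ and the other in $L^\infty$ to see that $\varepsilon\int\mu_i(\nu^\delta_{ij}*\mu_j)=O(\min(g_i,g_j))$. Therefore
\[
\frac\varepsilon\delta D=\varepsilon\int_0^L\mu_1(\nu_{11}^\delta*\mu_1)\,dt+O(\sigma+\eta+\varepsilon),
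\]
with an implied constant independent of all parameters in (\ref{order}). By (\ref{self}), the first term is arbitrarily close to $Nc_1Lg_1$ for small $\eta,\varepsilon$, and $g_1=2+O(\sigma+\eta)$. So we may assume
\begin{equation}\label{diss}
c_1L\,\frac\delta\varepsilon\le\frac DN\le3c_1L\,\frac\delta\varepsilon .
\end{equation}

\medskip
{\it Step 5: Closing the orbit.}
Choose $g_k$ with $2\alpha'g_k<c_1L\varepsilon$. Choose the $g_j$, $j>k$, so small that the error term in (\ref{balance}) is less than $|N|\alpha g_k/2$ in absolute value. Finally choose $0<\delta_0<\varepsilon^2$ with $3c_1L\delta_0/\varepsilon<\alpha g_k/2$. By (\ref{balance})--(\ref{diss}), a fixed point satisfies
\[
\rho/N<0\ \text{ if }\delta=\varepsilon^2,\qquad \rho/N>0\ \text{ if }\delta=\delta_0 .
\]
But the equation $\delta'=\delta$ in (\ref{map}) forces $\delta=\varepsilon^2$ if $\rho/N>0$, and $\delta=\delta_0$ if $\rho/N<0$. Hence $\rho=0$, and (\ref{unscale}) is a periodic solution.

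With $\varepsilon$ fixed, all conditions imposed on $g$ hold on a nonempty open set. The corresponding flows $z=u^-+\varepsilon g$ form an open set in the interior of the box. The function $p_1=(M\Xi)_1+\text{const}$ is uniformly close, up to a constant, to the height of the lower ball, which varies by about $1/4$. So $\max|\dot p_1|\ge1/(8L)$. Since $\delta\le\varepsilon^2$, we get $\max|y_1|\ge1/(8L\varepsilon)$, which is as large as we wish for small $\varepsilon$.
\end{proof}

\section{Graphic conditions for load balancing and for set-point regulation}

We now combine Theorem \ref{main} with a convergence result. Its proof is the standard energy argument for saturated double integrators, and related arguments appear in \cite{WS14,MZL13}. We include it in order to cover arbitrary gains and singular $M$.

\begin{lemma}\label{conv}
Consider (\ref{plant}) with a PI controller and $d=-Fz$, where $z\in[u^-,u^+]$.

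(i) Suppose $\Pi M$ is symmetric positive semidefinite for a positive diagonal $\Pi$. Suppose that no nonzero vector of $\im M$ vanishes on $\mathcal I=\{i\mid u_i^-<z_i<u_i^+\}$. Then $y(t)\to0$ whenever $y(0)\in\im M$.

(ii) Suppose $M$ has positive principal minors, satisfies the cycle condition, and has $M_{ij}M_{ji}\ge0$ for all $i,j$. If $u^-<z<u^+$, then $y(t)\to0$ from every initial state.
\end{lemma}

\begin{proof}
(i) Put $\xi=K_Ix_c+z$ and $\chi_i(r)=z_i-\sat(z_i-r\,;u_i^-,u_i^+)$. Each $\chi_i$ is nondecreasing, with $\chi_i(0)=0$. The closed loop reads $\dot\xi=K_Iy$, $\dot y=-M\chi(\xi+K_Py)$, so $y$ stays in $\im M$. With $\dagger$ denoting the pseudoinverse, let
\[
V=\tfrac12(\Pi y)^T(\Pi M)^\dagger\,\Pi y+\sum_i\frac{\pi_i}{k_i^I}\int_0^{\xi_i}\chi_i(r)\,dr .
\]
Then
\[
\dot V=-\sum_i\pi_iy_i\big(\chi_i(\xi_i+k_i^Py_i)-\chi_i(\xi_i)\big)\le0 .
\]
So $y$ and the $\xi_i$ with $i\in\mathcal I$ are bounded. Since $x_c(t)-x_c(0)\in\im M$, all of $\xi$ is bounded.

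On a bounded trajectory with $\dot V\equiv0$ we have $\chi(\xi+K_Py)=\chi(\xi)$. Moreover, $\dot\xi_i=0$ whenever $\xi_i$ lies in the open interval on which $\chi_i$ is strictly increasing. Hence $\chi(\xi)$ is constant, so $\ddot\xi$ is constant, and boundedness gives $y\equiv0$. LaSalle's principle proves the claim.

(ii) By Lemma \ref{chord}(ii), $M$ is block triangular with symmetrizable diagonal blocks. The symmetrized blocks are positive definite, since the principal minors are positive. By the proof of (i), the origin $(\xi,y)=0$ is globally asymptotically stable for each isolated block. The system is linear near the origin, and its matrix there is block triangular with Hurwitz blocks. So any leading group of blocks that converges to the origin does so exponentially.

The next block then receives an exponentially decaying input $e(t)$, and its function $V$ satisfies $\dot V\le C\|e\|\sqrt V$. Its trajectory is therefore bounded. The limit set is compact and invariant for the isolated block, and hence is the origin. Induction over the blocks ends the proof.
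\end{proof}

Following \cite{WS14}, we say that an in/outflow $d\in\mathbb R^n$ of the lossy network satisfies the \emph{interior point condition} if $B_\gamma z+d=0$ for some $z\in[u^-,u^+]$ such that the edges with $u_e^-<z_e<u_e^+$ contain a spanning tree.

\begin{theorem}\label{lossy}
Consider the lossy network of Example \ref{exloss}, with any given constraints $u^-<u^+$ and any given PI controller. Load balancing, $B^TQx(t)\to0$, holds for every initial state and every $d\in\mathbb R^n$ satisfying the interior point condition if and only if the graph is gain-balanced.

If the graph is not gain-balanced, there is a periodic solution without load balancing for a nonempty open set of strictly feasible $d$. This remains true for every controller (\ref{ctrl}) with $K(0)$ diagonal and invertible.
\end{theorem}

\begin{proof}
{\it Sufficiency:} If every cycle has gain one, there are vertex weights $\omega_v>0$ with $\gamma_e\omega_{\mathrm{head}(e)}=\omega_{\mathrm{tail}(e)}$. Put $\pi_e=\omega_{\mathrm{tail}(e)}$. Then $\diag(\omega)B_\gamma=B\Pi$, and
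\[
\Pi M=(B\Pi)^TQ\diag(\omega)^{-1}(B\Pi)
\]
is symmetric positive semidefinite. Also $\im M=\im B^T$, which contains $y(0)$. A vector of $\im B^T$ that vanishes on a spanning tree is zero. So Lemma \ref{conv}(i) applies.

{\it Necessity:} We have $M_{ee}=\sum_vQ_v|F_{ve}|$, a sum of two positive terms. Two distinct edges $e,f$ share at most one vertex. If they share none, then $M_{ef}=0$. If they share $v$, then $M_{ef}=Q_vB_{ve}F_{vf}$, and
\[
M_{ef}M_{fe}=Q_v^2|F_{ve}||F_{vf}|<M_{ee}M_{ff}.
\]
Thus (A1) holds, and with it (A2). Let $e_1,\dots,e_k$ be a cycle with gain different from one, where $e_i$ joins $v_{i-1}$ and $v_i$. We have $k\ge3$ because the graph is simple, and
\[
\prod_i\frac{M_{e_{i+1}e_i}}{M_{e_ie_{i+1}}}=\prod_i\frac{|F_{v_ie_i}|}{|F_{v_{i-1}e_i}|}
\]
is the gain of the cycle. So $M$ violates the cycle condition, and Theorem \ref{main} applies.

Finally, $B_\gamma$ is onto. Indeed, a nonzero vector in its left kernel would have no zero entry, by connectedness, and would force all cycle gains to be one. The open set of steady flows therefore gives an open set of in/outflows.
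\end{proof}

In particular, consider a lossless network in this class that contains a cycle. An arbitrarily small loss on one edge of the cycle makes the interior point condition insufficient, whatever the intervals and the gains. On a tree the condition remains sufficient for all losses.

\begin{theorem}\label{square}
Suppose $M$ has positive principal minors and $M_{ij}M_{ji}\ge0$ for all $i,j$. Fix any constraints $u^-<u^+$ and any PI controller. Then $y(t)\to0$ for every initial state and every strictly feasible $d$ if and only if $M$ satisfies the cycle condition.

In particular, the network of Example \ref{exroute} converges to $x^*$ for all initial states and all strictly feasible $d$ if and only if its routing matrix $R$ satisfies the cycle condition.
\end{theorem}

\begin{proof}
Sufficiency is Lemma \ref{conv}(ii), and necessity is Theorem \ref{main}. The matrix $I-R^T$ is a nonsingular M-matrix, so its principal minors are positive \cite{BP94}. Its off-diagonal entries are nonpositive, and it satisfies the cycle condition exactly when $R$ does.
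\end{proof}

For each diagonal block $M'$ in Lemma \ref{chord}(ii), the matrix $M'\Pi^{-1}$ is here symmetric positive definite. It is the Hessian of a Hamiltonian for the rescaled flows $\Pi u$. Thus, within the class of Theorem \ref{square}, saturated PI control succeeds exactly for cascades of port-Hamiltonian systems.

\begin{exmp}
Take three tanks in series, and return a fraction $0<r<1$ of the last outflow to the first tank. Then $R_{12}=R_{23}=1$, $R_{31}=r$, and the other entries vanish. Without saturation, the PI loop with $K_I=I$ and $K_P=k^PI$ is exponentially stable for large $k^P$, because the eigenvalues of $M$ have positive real parts. With saturation, for instance $0\le u_i\le1$ on all three pumps, every PI tuning has a periodic solution for an open set of strictly feasible in/outflows, however small $r$ is. For $r=0$ every PI tuning converges globally for all strictly feasible in/outflows.
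\end{exmp}

With three or more inputs, failure is the generic case, even without (A1).

\begin{corollary}\label{generic}
Let $m\ge3$. Fix constraints $u^-<u^+$ and a controller (\ref{ctrl}) for which $K(0)$ has no zero row. For every plant (\ref{plant}) whose matrix $M$ lies outside the zero set of a certain nonzero polynomial, there are a strictly feasible $d$ and a solution with $y(t)\not\to0$.
\end{corollary}

\begin{proof}
Outside such a zero set, all entries and all principal minors of order two are nonzero, (A2) holds, and (\ref{kolm}) fails for the indices $1,2,3$. If (A1) holds, Theorem \ref{main} applies.

Otherwise a principal submatrix has a negative determinant, and hence a negative eigenvalue. An eigenvector, extended by zeros, is a vector $b$ with $b_i(Mb)_i<0$ on its support. Perturb $b$ within its support so that $Mb$ has no zero entry. Then give the other entries of $b$ small values with suitable signs, so that $b_i(Mb)_i<0$ for all $i$.

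Let $u_i^*=u_i^+$ if $b_i>0$, and $u_i^*=u_i^-$ if $b_i<0$. Scale $b$ so that $z=u^*-b$ is in the interior of the box. For $d=-Fz$ and $u\equiv u^*$, take $x=x^*+tFb$, $y=tMb$, $x_c=\frac12t^2Mb$, and the state trajectory of $K(s)$ that is affine in $t$. The $i$th argument of the saturation is $-\frac12k_i^I(Mb)_it^2+O(t)$, so the controller does produce $u^*$ for all large $t$. From such a time on, this is an unbounded solution.
\end{proof}

\begin{remark}
Theorem \ref{main} concerns a linear controller followed by a saturation, and this restriction matters. In Example \ref{exroute}, feed the saturated flow back into the integrator:
\[
u=\sat(x_c-K_Py\,;u^-,u^+),\qquad \dot x_c=a(u-x_c).
\]
This is the classical automatic reset form of anti-windup; see \cite{AR24} for related network results. Since $K_PM$ is a nonsingular M-matrix, $\Pi K_PM$ has a positive definite symmetric part for some positive diagonal $\Pi$ \cite{BP94}. For $u^-<z<u^+$, put $\tilde u=u-z$, $\tilde x_c=x_c-z$ and $v=\tilde x_c-K_Py$. The function
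\[
V=\sum_i\pi_i\Big(\int_0^{v_i}\sat(r\,;u_i^--z_i,u_i^+-z_i)\,dr+\tfrac12\tilde x_{c,i}^2\Big)
\]
is positive definite and radially unbounded, and $\dot V=-\tilde u^T\Pi(K_PM-aI)\tilde u-a\,\tilde x_c^T\Pi\tilde x_c$. For small $a>0$ this controller therefore rejects every strictly feasible in/outflow, with no cycle condition.
\end{remark}

\section{CONCLUSIONS}

We have shown that, under (A1) and (A2), a linear integral controller followed by a saturation can globally reject all strictly feasible constant in/outflows only if the plant satisfies Kolmogorov's cycle condition. This holds for each given set of constraint intervals. The proof builds a periodic solution from a time-asymmetric motion of two bouncing balls and an exact power balance around a cycle. For PI control the result yields necessary and sufficient graphic conditions: gain balance for the lossy networks of Example \ref{exloss}, and the cycle condition on the routing matrix for the networks of Example \ref{exroute}.

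Several questions remain open. Our steady flows lie near a corner of the constraint box, and it would be useful to know how much spare capacity excludes oscillations when the asymmetry is small. We have not determined the stability of the periodic solutions. Non-quadratic Hamiltonians, and networks with in/outflows at only a few prescribed terminals, are not covered.

\begin{thebibliography}{99}

\bibitem{WS14}
J. Wei and A.J. van der Schaft, ``A graphic condition for the stability of dynamical distribution networks with flow constraints,'' arXiv:1403.5203, 2014.

\bibitem{WS13}
J. Wei and A.J. van der Schaft, ``Load balancing of dynamical distribution networks with flow constraints and unknown in/outflows,'' \emph{Systems \& Control Letters}, vol. 62, no. 11, pp. 1001--1008, 2013.

\bibitem{Ren08}
W. Ren, ``On consensus algorithms for double-integrator dynamics,'' \emph{IEEE Transactions on Automatic Control}, vol. 53, no. 6, pp. 1503--1509, 2008.

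\bibitem{MZL13}
Z. Meng, Z. Zhao and Z. Lin, ``On global leader-following consensus of identical linear dynamic systems subject to actuator saturation,'' \emph{Systems \& Control Letters}, vol. 62, no. 2, pp. 132--142, 2013.

\bibitem{ZZW22}
K. Zhang, B. Zhou and G. Wen, ``Global leader-following consensus of double-integrator multiagent systems by fully distributed bounded linear protocols,'' \emph{IEEE Transactions on Automatic Control}, vol. 67, pp. 4846--4853, 2022.

\bibitem{AR24}
F. Agner and A. Rantzer, ``On PI-control in capacity-limited networks,'' arXiv:2411.14077, 2024.

\bibitem{Fuller69}
A.T. Fuller, ``In-the-large stability of relay and saturating control systems with linear controllers,'' \emph{International Journal of Control}, vol. 10, no. 4, pp. 457--480, 1969.

\bibitem{SY91}
H.J. Sussmann and Y. Yang, ``On the stabilizability of multiple integrators by means of bounded feedback controls,'' \emph{Proc. 30th IEEE Conf. on Decision and Control}, pp. 70--72, 1991.

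\bibitem{Chitour21}
Y. Chitour, ``Stabilisation of the complex double integrator by means of a saturated linear feedback,'' arXiv:2104.06302, 2021.

\bibitem{Zas89}
T. Zaslavsky, ``Biased graphs. I. Bias, balance, and gains,'' \emph{Journal of Combinatorial Theory, Series B}, vol. 47, pp. 32--52, 1989.

\bibitem{Kelly79}
F.P. Kelly, \emph{Reversibility and Stochastic Networks}. Chichester: Wiley, 1979.

\bibitem{PY62}
S.V. Parter and J.W.T. Youngs, ``The symmetrization of matrices by diagonal matrices,'' \emph{Journal of Mathematical Analysis and Applications}, vol. 4, pp. 102--110, 1962.

\bibitem{Woj90}
M.P. Wojtkowski, ``A system of one dimensional balls with gravity,'' \emph{Communications in Mathematical Physics}, vol. 126, pp. 507--533, 1990.

\bibitem{BP94}
A. Berman and R.J. Plemmons, \emph{Nonnegative Matrices in the Mathematical Sciences}, Chapter 6. Philadelphia: SIAM, 1994.

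\end{thebibliography}

\end{document}
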